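\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{Exact rejection of feedback errors in prescribed-time backstepping of reaction-diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines the effect of an error in the boundary input on prescribed-time backstepping for a one-dimensional heat equation. The plant has diffusivity $\theta$, a Robin condition at the free end, and a reaction coefficient that is Gevrey of order less than two in time. Recent work on learned feedback laws bounds the terminal state by a multiple of the error. We prove that the terminal state is zero. For the damping $c(t)=\gamma(T-t)^{-\nu}$, with $\nu>2$ or with $\nu=2$ and $\gamma>1/(4\theta)$, the unmodified linear controller rejects every bounded measurable error. For errors of size $\eps$, the worst-case $L^2$ norm of the state is asymptotic to $\kappa\eps\sqrt{\theta/c(t)}$, where $\kappa$ is a universal constant. We then consider a damping raised in steps $c_j=\theta\rho_j^2$. Under a dwell-time condition, all bounded errors are rejected if and only if $e^{\rho_j-\rho_{j-1}}/\rho_j\to0$. For switching schedules of Coron--Nguyen type, every nonzero constant input error makes the state unbounded before the terminal time.
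\end{abstract}

\maketitle

\section{Introduction}

Backstepping stabilizes a reaction-diffusion equation by mapping it, through a Volterra transformation, to a heat equation with a damping term $-cw$ \cite{SK,MK}. To reach the equilibrium at a prescribed time $T$, one lets $c$ tend to infinity as $t\to T$. This has been done in two ways. Coron and Nguyen \cite{CN} raise $c$ in steps and switch between stationary kernels; see also \cite{X} for distributed controls. Espitia, Polyakov, Efimov and Perruquetti \cite{EPEP}, and Steeves, Krstic and Vazquez \cite{SKV}, take a smooth unbounded $c(t)$ and a kernel that evolves continuously. When the feedback is applied exactly, both designs bring the state to zero.

Lyu, Biccari and Wang \cite{LBW} consider the second design for a coefficient depending on space and time, and replace the feedback law by a neural operator. If the input is wrong by at most $\eps$, their Theorem~4 bounds the terminal state by $C\sqrt T\eps$. They describe this as practical stability, the price of approximating the whole law.

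In this paper, we ask whether that price is real. \emph{Does a persistent error in the feedback leave anything at time $T$, and does the answer depend on how often the damping is updated?} The second question matters because the motivation of \cite{LBW} is the cost of an evolving kernel, and infrequent updates are the obvious way to reduce it.

\subsection{Input errors in prescribed-time backstepping}

For finite-dimensional systems in normal form, prescribed-time feedback rejects bounded matched disturbances \cite{SWHK}. For heat equations, the designs we know of add something to the controller for this purpose, such as a disturbance estimator \cite{WL} or a discontinuous term \cite{GPC,LRC}. We are not aware of an exact rejection result for the plain linear backstepping law.

The usual proof of stability does not give one. It estimates the target state and multiplies by the norm of the inverse transformation. A constant boundary error $\eps$ keeps the $L^2$ norm of the target state at order $\eps c^{-1/4}$. On the other hand, for $c(t)=\gamma(T-t)^{-2}$ the inverse kernel contains the factor $\exp\frac{x^2-y^2}{4\theta(T-t)}$; compare \cite{EPEP}. The product diverges. The estimates in \cite{LBW} rely on a bound for the kernels that is uniform in time. The diagonal condition in \eqref{eq:kernel} below excludes such a bound when $c$ is unbounded, so we do not use those estimates.

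What the product of norms misses is a cancellation. For the Neumann heat equation with $\theta=1$ and constant $c$, the closed-loop transfer function from the error to the state is
\[
\frac{\cosh(x\sqrt s)}{\cosh\sqrt{s+c}}\approx\exp\Big(-(1-x)\sqrt s-\frac{c}{2\sqrt s}\Big),\qquad s\gg c .
\]
This suggests that an error survives only for a time $c^{-2}$, in a layer of width $c^{-1}$. We prove that this remains true when $c$ blows up smoothly, and that jumps of $c$ can destroy it. The tools are the Volterra transformations of \cite{Col,SK,VTC,MK} and the parametrization of heat solutions by their trace at the free end \cite{LMR}, in a contour form that goes back to Hill \cite{Hill}.

\subsection{Contributions and organization}

For the plant \eqref{eq:plant}, with a reaction coefficient of Gevrey order less than two in time, we obtain the following results.
\begin{itemize}
\item For the power-law dampings \eqref{eq:c}, every bounded input error is rejected exactly at time $T$, with a bounded control. We find the worst-case rate, its constant, and the limiting boundary layer. The constant and the layer do not depend on the plant (Theorem~\ref{th:smooth}).
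\item For the same dampings, the error may also contain a term $o(\sqrt{c(t)})\|v\|_2$. Thus no smallness is required of a bounded error in the gain (Corollary~\ref{cor:state}).
\item For a piecewise constant damping subject to a dwell-time condition, we give a necessary and sufficient condition for exact rejection (Theorem~\ref{th:switch}). In this class, rejection requires of the order of $1/(\sigma\log(1/\sigma))$ updates before time $T-\sigma$. Without errors, $O(\log(1/\sigma))$ updates suffice (Corollary~\ref{cor:schedules}).
\end{itemize}

Section~\ref{sec:problem} states the problem and factorizes the backstepping transformation. Section~\ref{sec:smooth} treats the continuously evolving design, and Section~\ref{sec:switch} the switched one. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions} lists open problems.

\textbf{Notation:} $\|\cdot\|_p$ is the norm of $L^p(0,1)$. The letter $C$ denotes positive constants that may depend on the plant and on the design, but not on the time, the initial datum or the error. Signals are extended by zero to negative times.

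\section{Problem formulation}\label{sec:problem}

We consider the system
\begin{equation}\label{eq:plant}
\begin{cases}
v_t=\theta v_{xx}+\lambda(x,t)v, & (x,t)\in(0,1)\times(0,T),\\
v_x(0,t)=qv(0,t),\quad v(1,t)=U(t), & t\in(0,T),\\
v(\cdot,0)=v_0\in L^2(0,1),
\end{cases}
\end{equation}
with $\theta>0$ and $q\ge0$. Throughout the paper, $\lambda$ and its time derivatives are continuous on $[0,1]\times[0,T]$, and
\begin{equation}\label{eq:gevrey}
|\partial_t^n\lambda|\le M^{n+1}(n!)^\alpha\quad(n\ge0),\qquad 1\le\alpha<2 .
\end{equation}
Given a damping $c(t)$, the backstepping transformation is
\[
w(x,t)=\mathcal Kv=v(x,t)-\int_0^xk(x,y,t)v(y,t)\,dy,
\]
where
\begin{equation}\label{eq:kernel}
\begin{cases}
k_t=\theta(k_{xx}-k_{yy})-(\lambda(y,t)+c(t))k,\qquad 0\le y\le x\le1,\\
k_y(x,0,t)=qk(x,0,t),\qquad
k(x,x,t)=-\frac1{2\theta}\int_0^x(\lambda(\xi,t)+c(t))\,d\xi .
\end{cases}
\end{equation}
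The input that is actually applied is
\begin{equation}\label{eq:U}
U(t)=\int_0^1k(1,y,t)v(y,t)\,dy+d(t).
\end{equation}
The error $d$ is measurable, locally bounded on $[0,T)$, and unknown to the controller. The target system becomes
\begin{equation}\label{eq:target}
w_t=\theta w_{xx}-c(t)w,\qquad w_x(0,t)=qw(0,t),\qquad w(1,t)=d(t).
\end{equation}
Solutions are mild solutions in $C([0,T);L^2(0,1))$. The closed loop has exactly one, since $k$ is locally bounded in time and a Dirichlet input enters Duhamel's formula through a kernel of $L^2$ norm $O(t^{-3/4})$.

Rescaling time turns $(\theta,\lambda,c)$ into $(1,\lambda/\theta,c/\theta)$. Theorems and corollaries are stated for general $\theta$, and \emph{we take $\theta=1$ in all lemmas, auxiliary formulas and proofs}.

The following lemma separates the singular part of $\mathcal K$ from the part that depends on $\lambda$. Its factors are known \cite{Col,SK,VTC,MK}.

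\begin{lemma}\label{lem:factor}
On a time interval where $c$ is real analytic, $\mathcal K^{-1}=\mathcal T\mathcal L\mathcal R^{-1}$, with the following factors.
\begin{itemize}
\item[(a)] $\mathcal Ru=u+q\int_0^xu\,dy$.
\item[(b)] $\mathcal Lu=u+\int_0^xl\,u\,dy$, where $F=\exp(-\int c\,dt)$ and
\[
l(x,y,t)=\frac{x}{2F(t)}\sum_{j\ge0}\frac{F^{(j+1)}(t)}{j!\,(j+1)!}\Big(\frac{x^2-y^2}{4}\Big)^j .
\]
\item[(c)] $\mathcal Tu=u+\int_0^x\ell\,u\,dy$, where $\ell$ does not depend on $c$ and is continuous up to $t=T$. In particular, $\mathcal T$ and $\mathcal T^{-1}$ are uniformly bounded on $L^2(0,1)$, and
\begin{equation}\label{eq:T}
|\mathcal Tu(x)-u(x)|\le C\int_0^x|u|\,dy .
\end{equation}
\end{itemize}
If $w$ solves \eqref{eq:target}, then $u=\mathcal L\mathcal R^{-1}w$ satisfies
\begin{equation}\label{eq:u}
u_t=u_{xx},\qquad u_x(0,t)=0,\qquad u(0,t)=w(0,t),
\end{equation}
and $v=\mathcal Tu$ solves the closed loop \eqref{eq:plant}, \eqref{eq:U}.
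\end{lemma}

\begin{proof}
We have $\mathcal R^{-1}w=w-q\int_0^xe^{-q(x-y)}w\,dy$. Integration by parts shows that this map preserves the target equation and turns the Robin condition into the Neumann condition.

Write $l=\frac x2\Lambda(\zeta,t)$ with $\zeta=(x^2-y^2)/4$. The series is entire in $\zeta$, and termwise differentiation gives $\Lambda_t-c\Lambda=\zeta\Lambda_{\zeta\zeta}+2\Lambda_\zeta$. Hence
\[
l_t=l_{xx}-l_{yy}+cl,\qquad l_y(x,0,t)=0,\qquad l(x,x,t)=-cx/2,
\]
and \eqref{eq:u} follows by integration by parts.

In the same way, $\mathcal T$ maps Neumann heat solutions to solutions of the plant if
\[
\ell_t=\ell_{xx}-\ell_{yy}+\lambda(x,t)\ell,\qquad \ell_y(x,0,t)=0,\qquad
\ell(x,x,t)=\varphi(x,t):=q-\frac12\int_0^x\lambda\,d\xi .
\]
Put $X=(x+y)/2$ and $Y=(x-y)/2$. A solution that is even in $y$ is obtained from
\[
\ell=\varphi(X,t)+\varphi(Y,t)-q+\int_0^X\!\!\int_0^Y\big(\partial_t-\lambda(X'+Y',t)\big)\ell\,dY'dX' .
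\]
By \eqref{eq:gevrey}, Leibniz's rule and induction, the $n$th term of the Picard series satisfies
\[
|\partial_t^j\ell_n|\le C^{n+1}(2M)^j((n+j)!)^\alpha\frac{(XY)^n}{(n!)^2}.
\]
Since $\alpha<2$, the series and its time derivatives converge uniformly up to $t=T$. The integrations by parts are justified by first mollifying $\lambda$ in $x$.

Thus $\mathcal T\mathcal L\mathcal R^{-1}$ is a Volterra transformation that takes target solutions to plant solutions. Its inverse can serve as the definition of $\mathcal K$, and no other choice is possible. Indeed, let $\mathcal K$ be given by any solution of \eqref{eq:kernel}. Then $w$ and $\mathcal K\mathcal T\mathcal L\mathcal R^{-1}w$ solve the target equation with the same Cauchy data at $x=0$, so they coincide. Separated solutions $w$ form a complete system at each time, and hence $\mathcal K\mathcal T\mathcal L\mathcal R^{-1}=I$. Finally, $w(1,t)=d(t)$ is the same condition as \eqref{eq:U}.
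\end{proof}

We shall also use null controllability. For every $t_*>0$ and $w_0\in L^2(0,1)$, some bounded Dirichlet input at $x=1$ steers $w_t=w_{xx}$, $w_x(0,t)=qw(0,t)$, from $w_0$ to zero at time $t_*$ \cite{MRR}. By the open mapping theorem, it can be chosen bounded by $C\|w_0\|_2$. Multiplying this input by $-\exp(-\int_0^tc)$, we obtain the following reduction.

\begin{remark}\label{rem:initial}
Let $c$ be analytic on $[0,t_*]$. There is $d_0$, supported in $[0,t_*]$ and bounded by $C\|v_0\|_2$, such that the closed-loop solutions with data $(v_0,d)$ and $(0,d+d_0)$ agree for $t\ge t_*$.
\end{remark}

\section{Exact rejection with the continuously evolving kernel}\label{sec:smooth}

In this section the damping is
\begin{equation}\label{eq:c}
c(t)=\frac{\gamma}{(T-t)^\nu},\qquad\text{where }\nu>2,\ \gamma>0,\quad\text{or}\quad\nu=2,\ \gamma>\frac1{4\theta}.
\end{equation}

\subsection{The closed-loop response to an impulse}

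Let $h(x,\delta)$ be the solution at time $\delta$ of the heat equation with the Robin condition at $x=0$ and a unit Dirichlet impulse at $x=1$. Its Laplace transform is
\[
\frac{\mathcal R[\cosh(\,\cdot\,\sqrt s)](x)}{\chi(s)},\qquad
\chi(s)=\cosh\sqrt s+q\frac{\sinh\sqrt s}{\sqrt s}=(1+q)\prod_{n\ge1}\Big(1+\frac s{\mu_n}\Big),
\]
where $\mu_n>0$ are the Robin--Dirichlet eigenvalues. The trace $f(\delta)=h(0,\delta)$ has transform $1/\chi$. For $m$ holomorphic near the origin, define
\begin{equation}\label{eq:H}
H_m(x,\delta)=\sum_{j\ge0}\frac{x^{2j}}{(2j)!}\,\partial_z^j\big[m(z)f(\delta+z)\big]_{z=0}.
\end{equation}

The target response to an impulse at time $t'$ is $\exp(-\int_{t'}^tc)\,h(x,t-t')$. The function $\mathcal R^{-1}h(\cdot,\delta)$ is a series in $e^{-\mu_n\delta}\cos(\sqrt{\mu_n}x)$, so it is even and entire in $x$, and $\mathcal L$ preserves these properties. By \eqref{eq:u}, the even $x$-derivatives of the corresponding $u$ at $x=0$ are the time derivatives of its trace. Therefore, when $v_0=0$,
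\begin{equation}\label{eq:rep}
u(x,t)=\int_0^tW(\delta)H_m(x,\delta)\,d(t-\delta)\,d\delta,\qquad
W(\delta)=e^{-\int_{t-\delta}^tc},\quad m(z)=e^{-\int_t^{t+z}c}.
\end{equation}
The same argument with $c=0$ gives $H_1=\mathcal R^{-1}h$.

\begin{lemma}\label{lem:f}
The function $f$ is holomorphic for $\Re Z>0$, and
\begin{equation}\label{eq:f}
|f(Z)|\le C(\Re Z)^{-3/2}e^{-\frac14\Re(1/Z)}\qquad\text{if }\Re(1/Z)\ge\frac1{T+1}.
\end{equation}
Moreover, $f(Z)\sim\pi^{-1/2}Z^{-3/2}e^{-1/(4Z)}$ as $Z\to0$ in any sector $|\arg Z|\le\vartheta<\pi/2$.
\end{lemma}

\begin{proof}
Invert the Laplace transform along a parabola $s=p^2$, on which $\Re p$ is a positive constant. The resulting integral is holomorphic for $\Re Z>0$. Choosing the line $p=\frac1{2Z}+i\beta$ gives
\[
f(Z)=\frac{e^{-1/(4Z)}}{2\pi}\int_{\mathbb R}e^{-Z\beta^2}\frac{4p^2}{p+q+(p-q)e^{-2p}}\,d\beta .
\]
Since $q\ge0$, the fraction in the integrand has modulus at most $4|p|/(1-e^{-2\Re p})$. It equals $4p(1+o(1))$ uniformly as $\Re p\to\infty$. Both claims follow by integrating the Gaussian.
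\end{proof}

The limiting boundary layer will be described by
\begin{equation}\label{eq:g}
g(\xi,\tau)=\frac1{\pi i}\int_{\Re p=1}p\,\exp\Big(\tau p^2-\xi p-\frac1{2p}\Big)\,dp,\qquad\xi\ge0,\ \tau>0 .
\end{equation}
Any line $\Re p=\text{const}>0$ gives the same value. For $\xi>0$, the Laplace transform of $g(\xi,\cdot)$ is $\exp(-\xi\sqrt s-1/(2\sqrt s))$.

The next lemma is the main estimate. In it, $c$ is a large number, so that the lemma applies to both designs.

\begin{lemma}\label{lem:key}
Fix $a\in(0,1/2)$. Let $c\ge1$ and $c^a\le b_0\le c^{2/3}$. Let $m$ be holomorphic near the disc $|z|\le1/b_0$, with $m(0)=1$ and
\begin{equation}\label{eq:hypm}
|m(z)|\le e^{-ac\Re z}\ \text{ if }\Re(1/z)\ge b_0,\qquad |m(z)|\le1/a\ \text{ if }|z|\le1/c .
\end{equation}
Let $0<\delta\le T$ and
\begin{equation}\label{eq:hypW}
0\le W\le\frac1a\exp\Big(-(1+a)\frac{\delta b_0^2}{4(1+\delta b_0)}\Big).
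\end{equation}
Then, for $0\le x\le1$ and with $C=C(a,q,T)$,
\begin{align}
W|H_m(x,\delta)|&\le\frac C\delta\exp\Big(-\frac{1-x}{4\sqrt\delta}-\frac{(c^2\delta)^{1/4}}C\Big)+Ce^{-b_0/C},\label{eq:key1}\\
W|H_m(x,\delta)-H_1(x,\delta)|&\le Cc\,\delta^{-1/2}.\label{eq:key2}
\end{align}
If $c\to\infty$ along a family for which $m(z/c)\to e^{-z}$ for every $z$, then, for every $\tau>0$,
\begin{equation}\label{eq:key3}
c^{-2}H_m(1-\xi/c,\tau/c^2)\to g(\xi,\tau),\qquad\text{locally uniformly in }\xi\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a contour formula.} Set
\[
b=\max(b_0,\delta^{-1/2}),\qquad Q=2\max(c,b,1/\delta),\qquad
\Theta=\frac{\delta b^2}{4(1+\delta b)}=\frac b4-\frac1{4(\delta+1/b)} .
\]
Then $Q\le2b^{1/a}$. Also $W\le Ce^{-(1+a)\Theta}$, because either $b=b_0$ or $\Theta\le1/4$.

Let $\mathcal C$ be the positively oriented boundary of $\{|P|<Q,\ \Re P<b\}$. For $P$ on or outside $\mathcal C$, the point $z=1/P$ lies in the disc $|z|\le1/Q$ or in the disc with diameter $[0,1/b]$. Hence $m(z)$ is holomorphic there and bounded by $1/a$. The point $Z=\delta+1/P$ has $\Re Z\ge\delta/2$ and lies in the disc with diameter $[0,\delta+1/b]$, that is,
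\begin{equation}\label{eq:Z}
\Re(1/Z)\ge\frac1{\delta+1/b}\ge\frac1{T+1}.
\end{equation}
Cauchy's formula for the derivatives in \eqref{eq:H} now gives
\begin{equation}\label{eq:contour}
H_m(x,\delta)=\frac1{2\pi i}\oint_{\mathcal C}E\Big(\frac{Px^2}4\Big)\,m(1/P)\,f(Z)\,\frac{dP}P,
\end{equation}
where
\[
E(\omega)=\sum_{j\ge0}\frac{j!\,(4\omega)^j}{(2j)!}=1+2\omega\int_0^1e^{\omega(1-\eta^2)}d\eta
=1+\sqrt{\pi\omega}\,e^{\omega}\operatorname{erf}\sqrt\omega .
\]
The integral shows that $|E(Px^2/4)|\le CQe^{b/4}$ on $\mathcal C$. The error function is bounded in the sector $|\arg|\le\pi/4$, so on $\Re P=b$ we also have $|E(Px^2/4)|\le C|P|^{1/2}e^{bx^2/4}$.

\emph{Step 2: the negligible parts.} By \eqref{eq:f}, any part of $\mathcal C$ contributes to \eqref{eq:contour} at most
\[
Cb^C\sup\exp\Big(\frac b4-\frac14\Re(1/Z)\Big),
\]
the supremum being taken over that part. If $\delta b\ge1/8$, then $\Theta\ge b/36$, and \eqref{eq:Z} yields
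\[
W|H_m|\le Cb^Ce^{-a\Theta}\le Ce^{-b_0/C}.
\]
Assume from now on that $\delta b<1/8$. Where $|P|\ge1/\delta$, we have $|Z-\delta|\le\delta$, so $\Re(1/Z)\ge1/(2\delta)\ge4b$. This part of $\mathcal C$ contains the circular arc, and it also contributes at most $Ce^{-b_0/C}$.

\emph{Step 3: the main part.} It remains to consider $P=b+i\beta$ with $|P|\le1/\delta$. There,
\[
\Re(1/Z)=\frac b{1+\delta b}+\frac{\delta\beta^2}{(1+\delta b)\big((1+\delta b)^2+\delta^2\beta^2\big)}
\ge b-4\Theta+\frac4{11}\delta\beta^2 .
\]
Moreover, $\Theta\ge\delta b^2/5$ and $\Re Z\ge\Re(1/P)=b/|P|^2$. Using \eqref{eq:hypm} and $b\ge\delta^{-1/2}$, we find that $W$ times the integrand of \eqref{eq:contour} is bounded by
\begin{equation}\label{eq:dom}
C\delta^{3/4}|P|^{5/2}\exp\Big(-\frac{1-x}{4\sqrt\delta}-\frac a{11}\delta|P|^2-\frac{acb}{|P|^2}\Big).
\end{equation}
The inequality between the arithmetic and geometric means gives
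\[
\frac a{22}\delta|P|^2+\frac{acb}{|P|^2}\ge\frac a3\sqrt{cb\delta}\ge\frac a3(c^2\delta)^{1/4}.
\]
Since $\int_{\mathbb R}|P|^{5/2}e^{-a\delta|P|^2/22}\,d\beta\le C\delta^{-7/4}$, this proves \eqref{eq:key1}.

On $\mathcal C$ we have $|m(1/P)-1|\le Cc/|P|\le Cc\sqrt\delta$. This follows from Schwarz's lemma if $|P|\ge c$, and from the boundedness of $m$ otherwise. Repeating the estimates with $m-1$ in place of $m$, and without the last term in the exponent of \eqref{eq:dom}, proves \eqref{eq:key2}.

\emph{Step 4: the limit.} Let $\delta=\tau/c^2$ and $x=1-\xi/c$. For large $c$ we have $b=\delta^{-1/2}$, and Steps 2 and 3 apply with $W=1$. Put $P=2cp$, so that $\Re p=1/(2\sqrt\tau)$. For fixed $p$, use Lemma~\ref{lem:f} and $E(\omega)\sim\sqrt{\pi\omega}\,e^\omega$. They show that the integrand of \eqref{eq:contour} is
\[
(1+o(1))\frac P2\,m(1/P)\exp\Big(-\frac{P(1-x^2)}4+\frac{\delta P^2}{4(1+\delta P)}\Big)
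=(1+o(1))\,cp\,e^{\tau p^2-\xi p-1/(2p)},
\]
locally uniformly in $\xi$. Since $dP=2c\,dp$, dominated convergence with the bound \eqref{eq:dom} gives \eqref{eq:key3}.
\end{proof}

The hypotheses of the lemma hold for
\begin{equation}\label{eq:constant}
m(z)=e^{-cz},\qquad b_0=\sqrt c,\qquad W=e^{-c\delta/2},\qquad a=1/3 .
\end{equation}
Passing to the limit in \eqref{eq:key1} for this family, we obtain
\begin{equation}\label{eq:gbound}
|g(\xi,\tau)|\le\frac C\tau\exp\Big(-\frac\xi{4\sqrt\tau}-\frac{\tau^{1/4}}C\Big).
\end{equation}
Thus $\int_0^\infty\|g(\cdot,\tau)\|_{L^2(0,\infty)}\,d\tau<\infty$. Since $g\not\equiv0$, the universal constant
\[
\kappa=\sup_{|\phi|\le1}\Big\|\int_0^\infty g(\cdot,\tau)\phi(\tau)\,d\tau\Big\|_{L^2(0,\infty)}
\]
is finite and positive.

\subsection{Rejection of the error and the sharp rate}

\begin{theorem}\label{th:smooth}
Assume \eqref{eq:gevrey} and \eqref{eq:c}. Let $v$ solve \eqref{eq:plant}, \eqref{eq:U}, and put $N(t)=\|v_0\|_2+\sup_{[0,t]}|d|$.
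\begin{itemize}
\item[(i)] For $T/2\le t<T$,
\[
\|v(\cdot,t)\|_2\le\frac{CN(t)}{\sqrt{c(t)}},\qquad\|v(\cdot,t)\|_\infty\le CN(t).
\]
For every $x_0<1$ and $n\ge1$, we also have $\sup_{x\le x_0}|v(x,t)|\le C_{x_0,n}(T-t)^nN(t)$. In particular, if $d$ is bounded, then $U$ is bounded and $v(\cdot,t)\to0$ as $t\to T$, in $L^2(0,1)$ and at every $x<1$.
\item[(ii)] The function
\[
\xi\mapsto v\Big(1-\frac{\theta\xi}{c(t)},t\Big)-\int_0^\infty g(\xi,\tau)\,d\Big(t-\frac{\theta\tau}{c(t)^2}\Big)\,d\tau
\]
has norm at most $o(1)N(t)$ in both $L^2(0,c(t)/\theta)$ and $L^\infty(0,c(t)/\theta)$ as $t\to T$. The factor $o(1)$ does not depend on $v_0$ or $d$.
\item[(iii)] For every $v_0$ and $\eps>0$,
\[
\lim_{t\to T}\ \sqrt{c(t)/\theta}\ \sup_{|d|\le\eps}\|v(\cdot,t)\|_2=\kappa\eps .
\]
\item[(iv)] If $d(t)$ has a finite limit $d_T$ as $t\to T$, then
\[
\|v(\cdot,t)\|_\infty\to0,\qquad\int_0^1k(1,y,t)v(y,t)\,dy\to-d_T .
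\]
\end{itemize}
\end{theorem}

\begin{proof}
On compact subintervals of $[T/2,T)$ the kernels are bounded and (i) is immediate. So let $\sigma=T-t$ be small, and write $c=c(t)$.

\emph{Step 1: Lemma~\ref{lem:key} applies to \eqref{eq:rep}.} We take $b_0=A/\sigma$ with a constant $A>1$, so that $m$ is holomorphic near $|z|\le1/b_0$. Let $P=1/z$ satisfy $\Re P\ge b_0$.

If $\nu=2$, choose $1<A<2\sqrt\gamma$. Then
\[
\Re\int_t^{t+z}c(t')\,dt'=\Re\frac c{P-1/\sigma}\ge\Big(1-\frac1A\Big)c\,\Re z .
\]
If $\nu>2$, we use $\int_t^{t+z}c(t')\,dt'=cz+O(c|z|^2/\sigma)$ for $|z|\le\sigma/2$, together with $|z|^2\le\sigma\Re z/A$. For $A$ large, the real part of the integral is at least $\frac12c\Re z$. In both cases $c\sigma\to\infty$, so $m(z/c)\to e^{-z}$ locally uniformly. This gives \eqref{eq:hypm} for small $a$. Since $b_0$ is a constant multiple of $c^{1/\nu}$, we also have $c^a\le b_0\le c^{2/3}$ when $a<1/\nu$ and $\sigma$ is small.

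In both cases, for small $a$, we have $c(t')\ge(1+a)\frac{A^2}{4(T-t')^2}-C$ on $[0,T)$. Hence, for $\delta\le t$,
\[
\int_{t-\delta}^tc(t')\,dt'\ge(1+a)\frac{A^2\delta}{4\sigma(\sigma+\delta)}-C
\ge(1+a)\frac{\delta b_0^2}{4(1+\delta b_0)}-C .
\]
After decreasing $a$ once more, this is \eqref{eq:hypW}.

\emph{Step 2: very short lags.} Let $h_\infty(\xi,\tau)=\frac{\xi}{2\sqrt\pi\,\tau^{3/2}}e^{-\xi^2/(4\tau)}$ be the boundary kernel of the half-line. The difference $h(x,\delta)-h_\infty(1-x,\delta)$ is bounded for $\delta\le T$. Indeed, it solves the heat equation with zero initial datum, zero datum at $x=1$ and a bounded Robin datum at $x=0$. Consequently,
\[
H_1=h+O(\|h(\cdot,\delta)\|_1)=h_\infty(1-x,\delta)+O(\delta^{-1/2}).
\]
Using \eqref{eq:key2}, $|W-1|\le c\delta$ and $h_\infty\le C/\delta$, we obtain
\begin{equation}\label{eq:short}
WH_m(x,\delta)=h_\infty(1-x,\delta)+O(c\,\delta^{-1/2}),\qquad
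g(\xi,\tau)=h_\infty(\xi,\tau)+O(\tau^{-1/2}).
\end{equation}
The second relation follows from the first by scaling and \eqref{eq:key3}.

\emph{Step 3: proof of (i).} By Remark~\ref{rem:initial} with $t_*=T/2$, formula \eqref{eq:rep} holds with $d+d_0$ in place of $d$, and $|d+d_0|\le CN(t)$ on $[0,t]$. For $r=1,2$, estimate \eqref{eq:key1} gives
\begin{equation}\label{eq:Lr}
\int_0^tW\|H_m(\cdot,\delta)\|_r\,d\delta
\le C\int_0^\infty\delta^{\frac1{2r}-1}e^{-(c^2\delta)^{1/4}/C}d\delta+Ce^{-b_0/C}\le Cc^{-1/r}.
\end{equation}
Thus $\|u\|_2\le CN/\sqrt c$, and \eqref{eq:T} yields
\begin{equation}\label{eq:vu}
\|v-u\|_\infty\le C\|u\|_1\le CN/c .
\end{equation}
To bound $\|u\|_\infty$, use \eqref{eq:key1} for $\delta\ge c^{-2}$. For $\delta\le c^{-2}$, use \eqref{eq:short} and $\int_0^\infty h_\infty\,d\tau=1$. Finally, if $x\le x_0$, the first term on the right of \eqref{eq:key1} is at most $C\exp(-c^{1/3}/C)$, with $C$ depending on $x_0$. This gives the interior estimate for $u$, and \eqref{eq:T} transfers it to $v$. The control is bounded because $|U(t)|\le\|v(\cdot,t)\|_\infty$ for almost every $t$, and the integral in \eqref{eq:U} is continuous in $t$.

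\emph{Step 4: proof of (ii).} For $0<\xi<c$ and $0<\tau<c^2t$, put
\[
g_t(\xi,\tau)=c^{-2}W(\tau/c^2)H_m(1-\xi/c,\tau/c^2).
\]
Then $u(1-\xi/c,t)=\int_0^{c^2t}g_t(\xi,\tau)(d+d_0)(t-\tau/c^2)\,d\tau$. By \eqref{eq:key1}, $g_t$ obeys the bound \eqref{eq:gbound} up to an additive term that is smaller than every power of $1/c$. Since $W(\tau/c^2)\to1$, the limit \eqref{eq:key3} and dominated convergence give, for every $\eta>0$,
\[
\int_0^{c^2t}\|g_t-g\|_{L^2(0,c)}\,d\tau\to0,\qquad
\int_\eta^{c^2t}\|g_t-g\|_{L^\infty(0,c)}\,d\tau\to0 .
\]
By \eqref{eq:short}, $\int_0^\eta\|g_t-g\|_{L^\infty(0,c)}\,d\tau\le C\sqrt\eta$, so the second limit also holds with $\eta=0$. We may therefore replace $g_t$ by $g$. The signal $d_0$ only involves $\tau\ge c^2(t-T/2)$, and its contribution is $o(1)\|v_0\|_2$ by \eqref{eq:gbound}. By \eqref{eq:vu}, replacing $u$ by $v$ costs at most $CN/\sqrt c$ in either norm.

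\emph{Step 5: proof of (iii) and (iv).} We have $\sqrt c\,\|v\|_2=\|v(1-\cdot/c,t)\|_{L^2(0,c)}$. As $d$ ranges over the errors bounded by $\eps$, the function $\tau\mapsto d(t-\tau/c^2)$ ranges over all functions bounded by $\eps$ and supported in $[0,c^2t]$. Thus (iii) follows from (ii) and \eqref{eq:gbound}.

By \eqref{eq:gbound} and \eqref{eq:short}, $g(\xi,\cdot)$ is bounded in $L^1(0,\infty)$, with tails that are small uniformly in $\xi>0$. Letting $s\to0$ in its Laplace transform gives $\int_0^\infty g(\xi,\tau)\,d\tau=0$. So we can subtract $d_T$ from $d$ in the integral in (ii), and that integral tends to zero uniformly in $\xi$. Hence $\|v\|_\infty\to0$. The last claim follows from \eqref{eq:U}, as at the end of Step~3.
\end{proof}

The theorem also covers errors that depend on the state.

\begin{corollary}\label{cor:state}
Assume \eqref{eq:gevrey} and \eqref{eq:c}. Let $v$ solve \eqref{eq:plant} on $[0,T)$ with a locally bounded input $U$ such that
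\[
\Big|U(t)-\int_0^1k(1,y,t)v(y,t)\,dy\Big|\le\eps+L(t)\|v(\cdot,t)\|_2,\qquad L(t)=o(\sqrt{c(t)}),
\]
where $\eps\ge0$ is arbitrary. Then $U$ is bounded, and $\limsup_{t\to T}\sqrt{c(t)/\theta}\,\|v(\cdot,t)\|_2\le\kappa\eps$.
\end{corollary}

\begin{proof}
Define $d$ by \eqref{eq:U}. Theorem~\ref{th:smooth}(i) gives $|d(t)|\le\eps+o(1)N(t)$. Taking suprema shows that $N$ is bounded, and then that $\limsup|d|\le\eps$. The conclusion follows from Theorem~\ref{th:smooth}(ii) and \eqref{eq:gbound}.
\end{proof}

This includes actuator bias, quantization, dead zones, and approximate gains $\hat k$ with $\|\hat k(1,\cdot,t)-k(1,\cdot,t)\|_2=o(\sqrt{c(t)})$. The error bound is a hypothesis on the whole interval $[0,T)$. Since $k$ is unbounded, we do not claim that a fixed trained network satisfies it.

\begin{remark}
By Theorem~\ref{th:smooth}(i), even an unbounded error $d=o(\sqrt c)$ is rejected in $L^2$. This is optimal. Choose a bounded, compactly supported $\phi$ with $\int g\phi\,d\tau\ne0$. For large $n$, let $t_n=T-2^{-n}$, and put $d(t)=\sum_n\sqrt{c(t_n)}\,\phi(c(t_n)^2(t_n-t))$. Then $d=O(\sqrt c)$, and by (ii), $\|v(\cdot,t_n)\|_2$ has a positive limit.
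\end{remark}

\begin{remark}
The condition $\int_0^Tc=\infty$ used in \cite{LBW} cannot replace \eqref{eq:c}, even when $d=0$. Let $1<\nu<2$, and take the first separated target solution, so that $u(0,t)=\exp(-\mu_1t-\int_0^tc)$. If $\|v\|_2$ were bounded, interior estimates for the even extension of $u$ would give $|\partial_t^ju(0,t)|\le C^{j+1}(j!)^2$ on $[T/2,T)$. All these derivatives vanish at $T$. Taylor's formula would then give $u(0,t)\le Ce^{-1/(C(T-t))}$, which is false.
\end{remark}

\section{Updating the damping at discrete times}\label{sec:switch}

Let $0=t_0<t_1<\cdots$ tend to $T$, and let $0<\rho_0\le\rho_1\le\cdots$ tend to infinity. On $[t_j,t_{j+1})$ we apply \eqref{eq:U} with the kernel that corresponds to the constant damping $c_j=\theta\rho_j^2$. Put
\[
\Delta_j=\rho_j-\rho_{j-1},\qquad r_j=\frac{e^{\Delta_j}}{\rho_j}.
\]
We assume the dwell-time condition
\begin{equation}\label{eq:dwell}
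c_j(t_{j+1}-t_j)\ge3(1+\Delta_j+\Delta_{j+1})\qquad\text{for all large }j .
\end{equation}

\begin{theorem}\label{th:switch}
Assume \eqref{eq:gevrey} and \eqref{eq:dwell}, and let $M_j=\sup_{t_j\le t<t_{j+1}}\|v(\cdot,t)\|_2$.
\begin{itemize}
\item[(i)] If $d=0$, then $M_j\to0$.
\item[(ii)] If $|d|\le\eps$, then $M_j\le C(\|v_0\|_2+\eps)\,r_j$ for all large $j$.
\item[(iii)] If $d$ is constant and $|d|=\eps$, then $M_j\ge C^{-1}\eps\,r_j-C(\|v_0\|_2+\eps)/\rho_j$ for all large $j$.
\end{itemize}
Consequently, $\|v(\cdot,t)\|_2\to0$ for every $v_0$ and every bounded $d$ if and only if
\begin{equation}\label{eq:criterion}
\rho_j-\rho_{j-1}-\log\rho_j\to-\infty .
\end{equation}
\end{theorem}

\begin{proof}
The idea is to describe the state after a switch by a fictitious past error that would have produced it under the new damping. Since $\mathcal T$ does not depend on the damping, $u=\mathcal T^{-1}v$ is continuous at the switching times, and it suffices to estimate $u$.

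\emph{Step 1: comparison of two dampings.} For the constant damping $c_j$, the kernel in \eqref{eq:rep} is $\Gamma_j(x,\delta)=e^{-c_j\delta}H_m(x,\delta)$, with $m(z)=e^{-c_jz}$. Applying \eqref{eq:Lr} to the family \eqref{eq:constant}, we get, for large $j$,
\begin{equation}\label{eq:Gamma}
\int_0^Te^{c_j\delta/2}\|\Gamma_j(\cdot,\delta)\|_2\,d\delta\le C/\rho_j .
\end{equation}
By \eqref{eq:u}, $\mathcal L$ maps $e^{st}\cosh(x\sqrt{s+c_j})$ to $e^{st}\cosh(x\sqrt s)$. So the Laplace transform of $\Gamma_j$ is $\cosh(x\sqrt s)/\chi(s+c_j)$. It follows that $\Gamma_j=\Gamma_{j+1}*S_{j+1}$, where $S_{j+1}$ has the transform
\[
\widehat S_{j+1}(s)=\frac{\chi(s+c_{j+1})}{\chi(s+c_j)}=\prod_{n\ge1}\Big(1+\frac{c_{j+1}-c_j}{s+c_j+\mu_n}\Big),\qquad s\ge-c_j .
\]
Each factor is the transform of a Dirac mass plus a nonnegative exponential. Hence $S_{j+1}$ is a finite \emph{positive} measure on $[0,\infty)$.

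Since $\chi(\rho^2)=\cosh\rho+q\int_0^1\cosh(\rho x)\,dx$, the logarithmic derivative of $\rho\mapsto\chi(\rho^2)$ lies in $[0,1]$, and $e^\rho/2\le\chi(\rho^2)\le(1+q)e^\rho$. Also, $\sqrt{c_{j+1}-c_j/2}-\sqrt{c_j/2}\le\sqrt2\,\Delta_{j+1}$. Therefore,
\begin{equation}\label{eq:S}
\frac{e^{\Delta_{j+1}}}{2(1+q)}\le\widehat S_{j+1}(0)\le e^{\Delta_{j+1}},\qquad
\widehat S_{j+1}(-c_j/2)\le e^{\sqrt2\,\Delta_{j+1}}.
\end{equation}
Let $e_j(t)=e^{c_j(t_j-t)/2}$ for $t\in\mathbb R$. By \eqref{eq:S} and \eqref{eq:dwell}, for large $j$ and $t\le t_{j+1}$,
\begin{equation}\label{eq:contract}
(S_{j+1}*e_j)(t)=\widehat S_{j+1}(-c_j/2)\,e_j(t)\le e^{-1-\Delta_j}\,e_{j+1}(t).
\end{equation}

\emph{Step 2: the fictitious error.} Let $D_0=d+d_0$ on $[0,t_1)$, with $d_0$ given by Remark~\ref{rem:initial}. Define recursively
\[
D_{j+1}=S_{j+1}*D_j\ \text{ on }(-\infty,t_{j+1}),\qquad D_{j+1}=d\ \text{ on }[t_{j+1},t_{j+2}).
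\]
All these signals are bounded and vanish for negative times. We claim that
\begin{equation}\label{eq:fict}
u(\cdot,t)=(\Gamma_j*D_j)(t),\qquad t_j\le t\le t_{j+1},\quad j\ge1 .
\end{equation}
The formula holds for $j=0$ at $t=t_1$. If it holds with index $j$ at $t_{j+1}$, then $\Gamma_j=\Gamma_{j+1}*S_{j+1}$ shows that it holds there with index $j+1$. On $[t_{j+1},t_{j+2}]$, both sides then evolve under the same closed loop with the same error. This proves \eqref{eq:fict}.

\emph{Step 3: upper bounds.} Let $|d|\le\eps$ and $B_j=\sup_{t<t_j}|D_j(t)|/e_j(t)$. Each $B_j$ is at most a $j$-dependent multiple of $\|v_0\|_2+\eps$. On $(-\infty,t_{j+1})$ we have $|D_j|\le\eps+B_je_j$. Positivity of $S_{j+1}$, together with \eqref{eq:S} and \eqref{eq:contract}, gives
\[
B_{j+1}\le\eps\,e^{\Delta_{j+1}}+e^{-1-\Delta_j}B_j\qquad\text{for large }j .
\]
Hence
\begin{equation}\label{eq:B}
B_j\le C(\|v_0\|_2+\eps)\,e^{\Delta_j},
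\end{equation}
and $B_j\to0$ if $\eps=0$. By \eqref{eq:fict} and \eqref{eq:Gamma}, $M_j\le C(\eps+B_j)/\rho_j$. This proves (i) and (ii).

\emph{Step 4: lower bound.} By symmetry, take $d\equiv\eps$ on $[0,T)$. Then $|D_j-\eps|\le(B_j+\eps)e_j$ on $(-\infty,t_{j+1})$. Convolve with $S_{j+1}$, use \eqref{eq:contract} and \eqref{eq:B}, and shift the index. For large $j$, we obtain
\begin{equation}\label{eq:plateau}
|D_j(t)-\eps\widehat S_j(0)|\le C(\|v_0\|_2+\eps)\,e_j(t),\qquad t<t_j .
\end{equation}
Since $g\not\equiv0$, there is $\tau_0>0$ such that $\kappa_0=\|\int_{\tau_0}^\infty g(\cdot,\tau)\,d\tau\|_{L^2(0,\infty)}>0$. By \eqref{eq:dwell}, the time $t=t_j+\tau_0/c_j^2$ belongs to $[t_j,t_{j+1})$ for large $j$. From \eqref{eq:fict}, \eqref{eq:plateau} and \eqref{eq:Gamma},
\[
\Big\|u(\cdot,t)-\eps\widehat S_j(0)\int_{\tau_0/c_j^2}^t\Gamma_j(\cdot,\delta)\,d\delta\Big\|_2\le\frac{C(\|v_0\|_2+\eps)}{\rho_j}.
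\]
By \eqref{eq:key1}, \eqref{eq:key3} and dominated convergence, the $L^2$ norm of the integral is $(\kappa_0+o(1))/\rho_j$. The lower bound in \eqref{eq:S} now proves (iii). Finally, \eqref{eq:criterion} says exactly that $r_j\to0$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A reaction coefficient that blows up}

The simulations of \cite{LBW} use $c(t)=2T/(T-t)^2$ and a reaction coefficient of the form $\lambda(x)+c(t)/2$, which does not satisfy \eqref{eq:gevrey}. Consider, more generally, the coefficient $\lambda(x,t)+\varpi c(t)$, with $\varpi\ge0$, $\lambda$ as in \eqref{eq:gevrey} and $c$ as in \eqref{eq:c}.

By \eqref{eq:kernel}, its kernel is the one for $\lambda$ and the damping $(1+\varpi)c$, while the target is still \eqref{eq:target}. In \eqref{eq:rep}, the weight $W$ is therefore unchanged, and $m(z)$ becomes $\exp(-(1+\varpi)\int_t^{t+z}c)$. Lemma~\ref{lem:key} applies with the same $b_0$, so Theorem~\ref{th:smooth} holds with $(1+\varpi)c(t)$ in place of $c(t)$. For the test case of \cite{LBW}, provided $8\theta T>1$, this gives
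\[
\sup_{|d|\le\eps}\|v(\cdot,t)\|_2\sim\kappa\eps\sqrt{\frac{\theta}{3T}}\,(T-t).
\]
In the continuous model, a terminal residual in this example cannot be caused by a bounded error in the feedback.

\subsection{Switching schedules}

In \cite{CN}, where the free end carries a Dirichlet condition, the schedule is chosen so that $c_j(t_{j+1}-t_j)$ exceeds a large multiple of $\sqrt{c_{j+1}}$. The decay on each interval then pays for the norm of the next transformation. We say that a schedule is of \emph{Coron--Nguyen type} if
\begin{equation}\label{eq:CN}
c_j(t_{j+1}-t_j)\ge3\rho_{j+1}\qquad\text{for all large }j .
\end{equation}
An example is $t_j=T(1-2^{-j})$, $\rho_j=12\cdot2^j/(\theta T)$. It makes only $O(\log(1/\sigma))$ updates before time $T-\sigma$.

\begin{corollary}\label{cor:schedules}
Assume \eqref{eq:gevrey}.
\begin{itemize}
\item[(a)] Every schedule satisfying \eqref{eq:CN} brings the state to zero at time $T$ when $d=0$. For every $v_0$ and every constant $d\ne0$, it gives $\limsup_{t\to T}\|v(\cdot,t)\|_2=\infty$.
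\item[(b)] A schedule that satisfies \eqref{eq:dwell} and rejects all bounded errors makes at least $1/(C\sigma\log(1/\sigma))$ updates before time $T-\sigma$, for small $\sigma$. This order is attained.
\end{itemize}
\end{corollary}

\begin{proof}
If $(r_j)$ is bounded, then $\Delta_j\le\log\rho_j+C$. Summing over the indices up to $j$, we get
\begin{equation}\label{eq:growth}
\rho_j\le Cj\log\rho_j,\qquad\text{and hence}\qquad\rho_j\le Cj\log j,
\end{equation}
for large $j$.

(a) Condition \eqref{eq:CN} implies \eqref{eq:dwell}, because $1+\Delta_j+\Delta_{j+1}\le\rho_{j+1}$ for large $j$. It also implies $t_{j+1}-t_j\ge3/\rho_j$, so $\sum1/\rho_j<\infty$. Since $\sum1/(j\log j)$ diverges, \eqref{eq:growth} fails, and $(r_j)$ is unbounded. Both claims follow from Theorem~\ref{th:switch}.

(b) By \eqref{eq:dwell}, $T-t_j\ge3\sum_{i\ge j}\Delta_{i+1}/\rho_i^2\ge3/\rho_j$ for large $j$. Thus the first $j$ with $t_j>T-\sigma$ has $\rho_j\ge3/\sigma$. Rejection gives $r_j\to0$, so the lower bound follows from \eqref{eq:growth}. Conversely, take $\rho_j=\frac12j\log j$ and equality in \eqref{eq:dwell} for large $j$. Then $\Delta_j=\frac12\log j+O(1)$, so \eqref{eq:criterion} holds, and $T-t_j$ is of order $1/(j\log j)$.
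\end{proof}

\section{Conclusions and open problems}\label{sec:conclusions}

For the plants and power-law dampings considered here, a bounded error in the feedback does not reduce prescribed-time stability to practical stability. It only slows the final approach, to the rate $c(t)^{-1/2}$. This property distinguishes two designs that both succeed without errors. The continuously evolving kernel rejects all bounded errors, whereas schedules of Coron--Nguyen type amplify an arbitrarily small bias without bound. Under the dwell-time condition, the dividing line is \eqref{eq:criterion}.

The following questions remain open.
\begin{itemize}
\item[1.] \textbf{Endpoint cases}: we have not treated $\nu=2$ with $\gamma\le1/(4\theta)$, nor Gevrey order $\alpha=2$. The assumption $\alpha<2$ was used only to construct the bounded transformation $\mathcal T$.
\item[2.] \textbf{The worst error}: we do not know a closed form for $\kappa$, or the error that attains it.
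\item[3.] \textbf{Sampled measurements}: the feedback cancels the error on the time scale $\theta/c(t)^2$. It would be useful to find the slowest sampling of the state that preserves exact rejection.
\end{itemize}

\end{document}
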